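# Chung-type laws for bivariate empirical $W_1$ distances: the effect of the pairing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small the Wasserstein distance $W_1(F_n,G_n)$ between the two marginal empirical measures of a bivariate sample can be when the marginal laws are equal. For i.i.d. pairs with a moment of order $p>2$ and no mass on the diagonal, we show that the marginal law determines $\liminf\sqrt{n\log\log n}\,W_1(F_n,G_n)$ up to a factor $\sqrt2$, whatever the coupling. This factor is sharp. If the marginal law has a density, the largest value is reached exactly when the one-dimensional density of the joint law vanishes in measure. For absolutely regular sequences with a marginal density, under polynomial mixing and moment conditions, the liminf is positive and finite unless the second sequence is a permutation of the first.

**Keywords.** Kantorovich distance, paired samples, Chung's law of the iterated logarithm, small ball probabilities, absolute regularity

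**Mathematics Subject Classification (2020).** 60F15, 60G15, 60G10, 62G30

## 1 Introduction

Consider a strictly stationary sequence $(X_i,Y_i)_{i\in\mathbb Z}$ of random points of $\mathbb R^2$, with marginal distribution functions $F$ and $G$. Denote by $F_n$ and $G_n$ the empirical distribution functions of $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$, so that
$$W_1(F_n,G_n)=\int_{\mathbb R}|F_n(t)-G_n(t)|\,dt .$$
Berthet, Dedecker and Merlevède [1] proved a central limit theorem and a compact law of the iterated logarithm (LIL) for this statistic.

*Throughout the paper $F=G$, and $\mu$ denotes the common marginal law.* The limit set in the LIL of [1] is then an interval $[0,c]$, with $c^2\le\mathbb E(X_0-Y_0)^2$ for i.i.d. pairs. A tight pairing therefore reduces the large values of $W_1(F_n,G_n)$ as much as one wishes. Does it also reduce the small values? To answer, we study
$$\ell=\liminf_{n\to\infty}\sqrt{n\log\log n}\;W_1(F_n,G_n). \tag{1.1}$$
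Let $a_1'=-1.0187\ldots$ be the largest zero of the derivative of the Airy function. For $g\ge0$, put
$$\Lambda(g)=\kappa\Big(\int_{\mathbb R}g^{1/3}(t)\,dt\Big)^{3/2},\qquad \kappa=\Big(\frac{2|a_1'|^3}{27}\Big)^{1/2}=0.2798\ldots$$

Suppose for simplicity that the pairs are i.i.d., that $\mu$ has a density $f$ and a moment of order $p>2$, and that $X_0\ne Y_0$ almost surely. In Section 2 we prove that, for every coupling,
$$\Lambda(f)\le \ell\le\sqrt2\,\Lambda(f).$$
The lower bound is the constant for one sample and the true law. The upper bound is the constant for two independent samples. We also characterize the couplings that reach the upper bound. What matters is not the size of $X_0-Y_0$, but whether the joint law is one-dimensional at small scales.

Section 3 deals with absolutely regular sequences. There the ties between the two sequences play the main role. Under our assumptions, $\ell=0$ if and only if one sequence is a permutation of the other, and this is also the only case in which the central limit theorem of [1] is degenerate.

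Liminf laws of this kind go back to Chung [2]. Mogul'skii [11] obtained them in Banach spaces, with explicit constants for the one-sample Kolmogorov and Cramér–von Mises statistics. The functional $\int g^{1/3}$ comes from the small ball estimates of Li [8] and of Lifshits and Linde [9] for Gaussian Markov processes and weighted Brownian motion. See [15] for recent extensions to fractional processes, and [12] for the spectral methods available in $\mathbb L_2$. These estimates do not cover the limit process of [1], whose increments at distant points may remain strongly correlated at every scale. To our knowledge, the effect of the coupling on (1.1) has not been studied before.

We use the strong approximation of [3], Royen's Gaussian correlation inequality [13] and Finner's inequality [5]. The idea of discarding negligible terms with a correlation inequality is due to Li [7]. For the strict inequality in Section 2.2, we combine the representation of $e^{-|x|}$ as a Gaussian mixture (see [4]) with a quantitative form of Fischer's determinant inequality. The role of the latter in Gaussian correlation is explained in [10].

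We write $\beta(k)$, $k\geq1$, for the coefficient of absolute regularity between $(X_i,Y_i)_{i\le0}$ and $(X_i,Y_i)_{i\ge k}$. It is half the total variation norm of the difference between their joint law and the product of their laws. We set $\beta(0)=1$. For a measure $\theta$ on $\mathbb R^2$, $\theta^*$ is its restriction to $\{x\ne y\}$. For a measure $\rho$ on $\mathbb R$, $D_\rho$ is its image under $x\mapsto(x,x)$. The norm of $\mathbb L_1(dt)$ is denoted by $\|\cdot\|$.

## 2 The case of independent pairs

Here the pairs $(X_i,Y_i)$ are i.i.d. with law $\pi$. The two marginals of $\pi^*$ are equal to the same measure $\nu$. Let $f$ be the density of the absolutely continuous part of $\nu$.

### 2.1 Bounds valid for every coupling

**Proposition 2.1.** *Assume that $\mathbb E|X_0|^p<\infty$ for some $p>2$. Then $\ell$ is almost surely constant, and*
$$\Lambda(f)\le\ell\le\sqrt2\,\Lambda(f)<\infty. \tag{2.1}$$

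**Remark 2.1.** Both bounds are sharp. Let $\mu$ have an even density. Independent coordinates give the upper bound, by Proposition 2.2 below. The pairing $Y_0=-X_0$ gives the lower bound, and mixtures of these two couplings give every intermediate value. This is checked at the end of the subsection.

**Remark 2.2.** A second moment does not guarantee that $\Lambda(f)$ is finite: take $f(t)$ of order $|t|^{-3}(\log|t|)^{-2}$ at infinity.

The proof rests on three lemmas. They will be needed again in Section 3, so we prove them for a stationary sequence. For $k\in\mathbb Z$, let
$$\gamma_k=P_{X_0,X_k}+P_{Y_0,Y_k}-P_{X_0,Y_k}-P_{Y_0,X_k},\qquad m(A)=\sum_{k\in\mathbb Z}|\gamma_k|(A\times\mathbb R).$$
The signed measure $\gamma_k$ has null marginals, and for bounded $g,h$,
$$\iint g(x)h(y)\,d\gamma_k=\operatorname{Cov}\big(g(X_0)-g(Y_0),\,h(X_k)-h(Y_k)\big).$$
The lemmas require only that, for some $b>1$ and $\eta>0$,
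$$\beta(k)=O(k^{-b})\quad\text{and}\quad m(\{|x|\ge u\})=O(u^{-2-\eta}). \tag{2.2}$$
Comparing each of the four laws with $\mu\otimes\mu$ gives $\|\gamma_k\|_{TV}\le8\beta(|k|)$. Hence $m$ is finite, $\gamma=\sum_k\gamma_k$ is a finite symmetric signed measure, and
$$0\le\iint g(x)g(y)\,d\gamma\le\int g^2\,dm. \tag{2.3}$$
Write $\gamma=D_\rho+\gamma^*$. The measure $\rho$ is nonnegative, since $\rho(I)$ is the limit of $\sum_i\gamma(I_i\times I_i)$ along finer and finer partitions of the interval $I$. Let $q$ be the density of its absolutely continuous part. Under the assumptions of Proposition 2.1, $\gamma_k=0$ for $k\neq0$, and
$$\gamma=D_{2\nu}-\sigma,\qquad m=4\nu,\qquad q=2f, \tag{2.4}$$
where $\sigma$ is the sum of $\pi^*$ and its transpose. In particular (2.2) holds.

Let $B$ be the centered Gaussian process with covariance
$$\gamma\big((-\infty,s]\times(-\infty,t]\big)=\gamma\big((s,\infty)\times(t,\infty)\big).$$
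This is the limit process of [1]. It belongs to $\mathbb L_1(dt)$, because $\operatorname{Var}B(t)\le m(\{|x|\ge|t|\})$.

For a centered Gaussian variable $Z$ in $\mathbb L_1(dt)$, set
$$\Psi_\lambda(Z)=-\log\mathbb Ee^{-\lambda\|Z\|},$$
and let $\underline\Psi(Z)$ and $\overline\Psi(Z)$ be the liminf and limsup of $\lambda^{-2/3}\Psi_\lambda(Z)$ as $\lambda\to\infty$. We use the following facts.

**(G1)** $\Psi_\lambda(Z\mathbf 1_A)\le\Psi_\lambda(Z)\le\lambda\mathbb E\|Z\|$. If $Z$ is finite-dimensional, then $\Psi_\lambda(Z)=O(\log\lambda)$.

**(G2)** If the covariance of $Z$ is at most that of $Z'$ as a quadratic form, then $\Psi_\lambda(Z)\le\Psi_\lambda(Z')$. This is Anderson's inequality.

**(G3)** If $(Z,Z')$ is centered Gaussian, then $\Psi_\lambda(Z+Z')\le\Psi_\lambda(Z)+\Psi_\lambda(Z')$. Indeed, by [13],
$$\mathbb P(\|Z\|\le s,\|Z'\|\le t)\ge\mathbb P(\|Z\|\le s)\,\mathbb P(\|Z'\|\le t),$$
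and one integrates against $\lambda^2e^{-\lambda(s+t)}ds\,dt$. In particular, adding a finite-dimensional term changes $\Psi_\lambda$ by $O(\log\lambda)$.

**(G4)** Let $w$ be a standard Brownian motion and $a=2^{-1/3}|a_1'|$, so that $\kappa^2=4a^3/27$. By Kac's formula [6, 14], $\Psi_\lambda(w\mathbf 1_{[0,1]})\sim a\lambda^{2/3}$. Moreover,
$$-\log\mathbb E\exp\Big(-\lambda\sup_{[0,1]}|w|\Big)\le C\lambda^{2/3}\quad\text{for all }\lambda>0 .$$
This follows from Jensen's inequality if $\lambda\le1$, and from $\mathbb P(\sup_{[0,1]}|w|\le\varepsilon)\ge ce^{-\pi^2/(8\varepsilon^2)}$ otherwise.

**Lemma 2.1.** *Under (2.2), $\ell^2=\frac4{27}\underline\Psi(B)^3$ almost surely.*

**Proof.** *Step 1: Gaussian approximation.* Write $X_i=F^{-1}(U_i)$ and $Y_i=F^{-1}(V_i)$, with $U_i,V_i$ uniform on $[0,1]$. The usual independent randomization at the atoms does not change $\beta(k)$. Put $\xi_i=(U_i,V_i)$.

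The main theorem of [3] states the following. If $\beta(k)=O(k^{1-s})$ for some $s\in(2,3]$, then an enlarged probability space carries a centered Gaussian process $K(x,n)$ with covariance $\min(n,n')\sum_k\operatorname{Cov}(\mathbf 1_{\xi_0\le x},\mathbf 1_{\xi_k\le x'})$ such that, for some $c$,
$$\sup_x\Big|\sum_{i=1}^n\big(\mathbf 1_{\xi_i\le x}-\mathbb P(\xi_0\le x)\big)-K(x,n)\Big|=O\big(n^{1/s}(\log n)^c\big)\quad\text{a.s.}$$
Let $S_n=n(F_n-G_n)$ and $K_n(t)=K((F(t),1),n)-K((1,F(t)),n)$. The $K_n$ are the partial sums of i.i.d. copies of $B$, and $\sup_t|S_n(t)-K_n(t)|=O(n^{1/2-2\tau})$ a.s. for some $\tau>0$.

We have $\mathbb ES_n(t)^2\le n\,m(\{|x|\ge|t|\})$. By stationarity and the dyadic (Rademacher–Menshov) decomposition,
$$\mathbb E\max_{n\le2^L}\|S_n\mathbf 1_{|t|>u}\|\le(L+1)2^{L/2}\int_{|t|>u}m(\{|x|\ge|t|\})^{1/2}dt\le C(L+1)2^{L/2}u^{-\eta/2}.$$
The same bound holds for $K_n$. Take $u=2^{L\tau}$ and apply the Borel–Cantelli lemma. For some $\tau'>0$, we get
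$$\|S_n-K_n\|=O(n^{1/2-\tau'})\quad\text{a.s.} \tag{2.5}$$

*Step 2: the Gaussian liminf.* Let $\phi(\varepsilon)=-\log\mathbb P(\|B\|\le\varepsilon)$ and $\omega=\liminf_{\varepsilon\to0}\varepsilon^2\phi(\varepsilon)$. We show that $\ell=\sqrt\omega$. The argument is classical, except that $\varepsilon^2\phi(\varepsilon)$ is not assumed to converge.

Let $0<c^2<\omega'<\omega$, and let $n_k=\lfloor\exp(k^{1-\delta})\rfloor$ with $\delta>0$ and $(1-\delta)\omega'>c^2$. For large $k$,
$$\mathbb P\big(\|K_{n_k}\|\le c\sqrt{n_k/\log\log n_k}\big)\le(\log n_k)^{-\omega'/c^2},$$
which is summable. Since $n_{k+1}-n_k=O(n_kk^{-\delta})$, Lévy's inequality and the Gaussian tail of $\|B\|$ show that, almost surely,
$$\max_{n_k\le n\le n_{k+1}}\|K_n-K_{n_k}\|\le\sqrt{n_k}\,k^{-\delta/4}\quad\text{for large }k.$$
With (2.5), this gives $\ell\ge c$.

Now let $c^2>\omega'>\omega$, and choose $\varepsilon_j\to0$ with $\phi(\varepsilon_j)\le\omega'/\varepsilon_j^2$. Put $n_k=k^k$ and $k_j=\lceil\exp(c^2/\varepsilon_j^2)\rceil$. The events
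$$\{\|K_{n_k}-K_{n_{k-1}}\|\le\varepsilon_j\sqrt{n_k}\},\qquad k_j<k\le2k_j,$$
are independent, and each has probability at least $e^{-\omega'/\varepsilon_j^2}$. The probability that none occurs tends to $0$. Thus, almost surely, one of them occurs for infinitely many $j$. In this range of $k$ we have $\log\log n_k\sim c^2/\varepsilon_j^2$. Moreover $\|K_{n_{k-1}}\|\le\sqrt{n_k}\,k^{-1/4}$ for large $k$, almost surely. Hence $\ell\le c$.

*Step 3: the Laplace transform.* Suppose that $\Psi_\lambda(B)\ge s\lambda^{2/3}$ for large $\lambda$. Markov's inequality gives $\phi(\varepsilon)\ge\Psi_\lambda(B)-\lambda\varepsilon$, and the choice $\lambda=(2s/(3\varepsilon))^3$ yields $\omega\ge4s^3/27$. Conversely, if $\phi(\varepsilon)\ge\omega'/\varepsilon^2$ for $\varepsilon\le\varepsilon_0$, then
$$\mathbb Ee^{-\lambda\|B\|}=\int_0^\infty\lambda e^{-\lambda\varepsilon-\phi(\varepsilon)}d\varepsilon\le\lambda\varepsilon_0\,e^{-3(\omega'\lambda^2/4)^{1/3}}+e^{-\lambda\varepsilon_0},$$
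so that $\underline\Psi(B)\ge3(\omega'/4)^{1/3}$. Therefore $\omega=\frac4{27}\underline\Psi(B)^3$. ∎

Fix a bounded interval $I=(u,v]$. In what follows $N$ is a power of $2$, and $I_1,\dots,I_N$ are the consecutive half-open subintervals of $I$ of length $|I|/N$. For a finite signed measure $\theta$, let $M_N(\theta)$ be the matrix $(\theta(I_i\times I_j))_{i,j}$. Its trace norm satisfies $\|M_N(\theta)\|_{\rm tr}\le\|\theta\|_{TV}$. If $\theta$ is symmetric and nonnegative definite, $Z_\theta$ denotes the centered Gaussian process on $I$ with covariance $\theta((u,s]\times(u,t])$, extended by $0$ outside $I$.

**Lemma 2.2.** *Let $\theta,\theta'$ be symmetric nonnegative definite signed measures with total variation at most $C_0$. Let $\delta=\limsup_N\|M_N(\theta-\theta')\|_{\rm tr}$. Then*
$$\limsup_{\lambda\to\infty}\lambda^{-2/3}\,|\Psi_\lambda(Z_\theta)-\Psi_\lambda(Z_{\theta'})|\le C\delta^{1/18},$$
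*where $C$ depends only on $C_0$ and $|I|$.*

**Proof.** For $x\in\mathbb R^N$, let $\Sigma x$ be the function equal to $\sum_{j<i}x_j$ on $I_i$. Let $\Delta$ and $\Delta'$ be the vectors of increments of $Z_\theta$ and $Z_{\theta'}$ over the $I_i$. Then
$$\mathbb E\|Z_\theta-\Sigma\Delta\|\le\frac{|I|}N\sum_i|\theta|(I_i\times I_i)^{1/2}\le|I|\sqrt{C_0/N}.$$
By (G1) and (G3), replacing $Z_\theta$ by $\Sigma\Delta$ changes $\Psi_\lambda$ by at most $C\lambda N^{-1/2}$. The same holds for $\theta'$.

Let $E$ be the absolute value of the symmetric matrix $M_N(\theta-\theta')$, and let $\delta_N=\operatorname{tr}E$. Let $\Delta''$ be an independent centered Gaussian vector with covariance $E$. We have $M_N(\theta)\le M_N(\theta')+E$, and the same with $\theta$ and $\theta'$ exchanged. By (G2) and (G3),
$$|\Psi_\lambda(\Sigma\Delta)-\Psi_\lambda(\Sigma\Delta')|\le\Psi_\lambda(\Sigma\Delta'').$$

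Write $\Sigma\Delta''=\sum_J\zeta_J\mathbf 1_J$. Here $J$ runs over the right halves in the dyadic subdivision of $I$, down to length $|I|/N$, and $\zeta_J$ is the sum of the $\Delta_j''$ over the corresponding left half. By the Cauchy–Schwarz inequality,
$$\sum_{|J|=2^{-l}|I|}\operatorname{Var}\zeta_J\le N2^{-l}\delta_N .$$
For a standard normal $\zeta$ and all $x>0$, we have $-\log\mathbb Ee^{-x|\zeta|}\le Cx^{1/4}$. Hence (G3) and Hölder's inequality give
$$\Psi_\lambda(\Sigma\Delta'')\le C\sum_{2^l\le N}(\lambda2^{-l})^{1/4}\,2^{7l/8}\,(N2^{-l}\delta_N)^{1/8}\le C\lambda^{1/4}N^{5/8}\delta_N^{1/8}.$$
Given $L>0$, take $N\in[L\lambda^{2/3},2L\lambda^{2/3})$. The limsup in the statement is then at most $C(L^{-1/2}+L^{5/8}\delta^{1/8})$. Choose $L=\delta^{-1/9}$, or let $L\to\infty$ if $\delta=0$. ∎

**Lemma 2.3.** *Under (2.2), $\int q^{1/3}<\infty$, and the following statements hold.*

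*(i) $\Psi_\lambda(B\mathbf 1_{|t|>R})\le C\lambda^{2/3}R^{-\eta/3}$ for $R\ge1$, where $C$ depends only on $m$ and $\eta$.*

*(ii) $\lambda^{-2/3}\Psi_\lambda(Z_{D_\rho})\to a\int_Iq^{1/3}$ as $\lambda\to\infty$.*

*(iii) $\displaystyle\lim_{N\to\infty}\limsup_{\lambda\to\infty}\Big|\lambda^{-2/3}\sum_{i=1}^N\Psi_\lambda(B\mathbf 1_{I_i})-a\int_Iq^{1/3}\Big|=0$.*

*(iv) $\overline\Psi(B\mathbf 1_T)\le a\int_Tq^{1/3}$ for every interval $T$, bounded or not.*

**Proof.** By (2.3), the covariance of $B$ is dominated by that of $t\mapsto w(m((t,\infty)))$. Thus (G2) and (G4) give, for $u\geq1$,
$$\Psi_\lambda(B\mathbf 1_{(u,2u]})\le C\lambda^{2/3}u^{2/3}m((u,\infty))^{1/3}\le C\lambda^{2/3}u^{-\eta/3}.$$
The negative half-line is treated in the same way. Summing over $u=2^jR$ with (G3) proves (i). Since $\rho\le m$, Hölder's inequality on the same intervals shows that $\int q^{1/3}<\infty$.

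To prove (ii), suppose first that $\rho$ has a step density. Up to a finite-dimensional term, $Z_{D_\rho}$ consists of independent Brownian pieces, and (ii) follows from (G4) by scaling. Lemma 2.2 extends it to any absolutely continuous $\rho$, because $q\mapsto\int_Iq^{1/3}$ is continuous on the positive cone of $\mathbb L_1(I)$.

A singular part $\rho_s$ adds an independent term $Z_{D_{\rho_s}}$. By (G3) and (G4),
$$\overline\Psi(Z_{D_{\rho_s}})\le C\sum_i|I_i|^{2/3}\rho_s(I_i)^{1/3}=C\int_Iq_N^{1/3},$$
where $q_N=\rho_s(I_i)/|I_i|$ on $I_i$. The functions $q_N$ are bounded in $\mathbb L_1$ and tend to $0$ almost everywhere. So the last integral tends to $0$, and (ii) follows.

Let $\gamma^{(N)}$ be the restriction of $\gamma$ to $\bigcup_iI_i\times I_i$. Up to a finite-dimensional term, $Z_{\gamma^{(N)}}$ is a sum of independent copies of the processes $B\mathbf 1_{I_i}$. Hence
$$\Psi_\lambda(Z_{\gamma^{(N)}})=\sum_i\Psi_\lambda(B\mathbf 1_{I_i})+O(\log\lambda).$$
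As $N\to\infty$, $\gamma^{(N)}$ converges in total variation to the restriction of $D_\rho$ to $I\times I$. Thus (iii) follows from (ii) and Lemma 2.2. Finally, (iv) follows from (iii) and (G3) for bounded $T$, and then from (i) in general. ∎

**Proof of Proposition 2.1.** Lemma 2.1 shows that $\ell$ is constant. Together with Lemma 2.3(iv), it gives $\ell\le\Lambda(2f)=\sqrt2\,\Lambda(f)<\infty$.

For the lower bound, let $\mathcal W$ be a Gaussian white noise on $\mathbb R^2$ with intensity $\pi$. Since $F=G$, we may take
$$B(t)=\int(\mathbf 1_{x\le t}-\mathbf 1_{y\le t})\,\mathcal W(dx,dy).$$
Let $u_i$ be the left endpoint of $I_i$, let $B_i=(B-B(u_i))\mathbf 1_{I_i}$, and put $I_0=\mathbb R\setminus I$. The restrictions of $\mathcal W$ to the rectangles $I_i\times I_j$, $0\le i,j\le N$, are independent. The process $B_i$ depends only on the rectangles having $I_i$ as a side. Each rectangle therefore enters at most two of the $B_i$.

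Finner's inequality [5] states that, if $\Phi_1,\dots,\Phi_N$ are nonnegative functions of independent variables and each variable enters at most two of them, then $\mathbb E\prod_i\Phi_i\le\prod_i(\mathbb E\Phi_i^2)^{1/2}$. Apply it to $\Phi_i=e^{-\lambda\|B_i\|}$. With (G1) and (G3), we obtain
$$\Psi_\lambda(B)\ge\frac12\sum_{i=1}^N\Psi_{2\lambda}(B\mathbf 1_{I_i})-O(\log\lambda).$$
By Lemma 2.3(iii),
$$\underline\Psi(B)\ge2^{-1/3}a\int_I(2f)^{1/3}=a\int_If^{1/3}.$$
Letting $I$ increase to $\mathbb R$ and using Lemma 2.1, we conclude that $\ell\ge\Lambda(f)$. ∎

We now check Remark 2.1. If $f$ is even and $Y_0=-X_0$, then $B(t)=B(-t)$. Lemma 2.3(iv) gives
$$\overline\Psi(B)=2^{2/3}\,\overline\Psi(B\mathbf 1_{(0,\infty)})\le a\int_{\mathbb R}f^{1/3},$$
so $\ell=\Lambda(f)$. For the mixtures of this coupling with $\mu\otimes\mu$, the measure $m$ is fixed and $\gamma$ is affine in the mixing weight. By Lemmas 2.1, 2.2 and 2.3(i), $\ell$ is a continuous function of this weight.

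### 2.2 The case of equality

Let $Q(z,r)$ be the closed square with center $z$ and side $2r$. We call a finite positive measure $\theta$ on $\mathbb R^2$ *thin* if, for every $c>0$,
$$\lim_{r\to0}\theta\big(\{z:\theta(Q(z,r))>cr\}\big)=0 .$$

**Proposition 2.2.** *Assume that $\mathbb E|X_0|^p<\infty$ for some $p>2$, and that $\nu$ is absolutely continuous. Then $\ell=\sqrt2\,\Lambda(f)$ if and only if $\pi^*$ is thin.*

**Remark 2.3.** A law with a density on $\mathbb R^2$ is thin, however close to the diagonal it is concentrated. On the other hand, a measure is not thin if it charges a set that meets only $O(1/r)$ squares of the grid of side $r$, for instance a rectifiable curve. Indeed, among these squares, those of mass at most $cr$ carry a total mass $O(c)$.

A deterministic pairing can be thin. Take $X_0=\sum_{j\ge1}e_j2^{-j}$ and $Y_0=\sum_{j\ge1}e_{2j}2^{-j}$, with i.i.d. fair bits $e_j$. Then every dyadic square of side $2^{-k}$ has mass at most $2^{-3k/2}$.

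**Remark 2.4.** If $\mu$ has density $f$, the lemmas and the first part of the proof below apply to $F_n-F$, with $\gamma=D_\mu-\mu\otimes\mu$. They give $\liminf\sqrt{n\log\log n}\,W_1(F_n,F)=\Lambda(f)$ almost surely. This is the value to be expected from [8, 9, 11].

**Proof of Proposition 2.2.** *Sufficiency.* Let $\theta$ be thin, $c>0$ and $r=|I|/N$. The entries of $M_N(\theta)$ larger than $cr$ have a sum that tends to $0$. The other entries form a matrix with squared Hilbert–Schmidt norm at most $cr\,\theta(\mathbb R^2)$, hence with trace norm at most $(c|I|\theta(\mathbb R^2))^{1/2}$. Since $c$ is arbitrary,
$$\|M_N(\theta)\|_{\rm tr}\to0\quad\text{as }N\to\infty. \tag{2.6}$$
If $\pi^*$ is thin, it follows that $\|M_N(\gamma-D_\rho)\|_{\rm tr}\to0$. The process $B\mathbf 1_I$ differs from $Z_\gamma$ by a one-dimensional term. Lemmas 2.2 and 2.3(ii) then give
$$\underline\Psi(B)\ge\underline\Psi(B\mathbf 1_I)=a\int_Iq^{1/3}.$$
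As $I$ is arbitrary, $\ell\geq\Lambda(q)=\sqrt2\,\Lambda(f)$.

*Necessity.* Assume that $\pi^*$ is not thin. We shall cut the line at a suitable point and show that, along a sequence of values of $\lambda$, inequality (G3) for the two halves of $B$ can be improved by a multiple of $\lambda^{2/3}$.

*Step 1: choice of the cut.* The measure $\sigma$ of (2.4) is symmetric and is not thin. Up to an arbitrarily small mass, it is carried by finitely many products of two bounded intervals at positive distance from each other. Hence there are $c>0$, a sequence of values $r\to0$, intervals $I,J$ and real numbers $s,R$ such that
$$-R<\inf I,\qquad\sup I<s<\inf J,\qquad\sup J<R,$$
and such that $\Omega_r=\{z\in I\times J:\sigma(Q(z,r))>cr\}$ satisfies $\sigma(\Omega_r)\ge c$. From now on, $r$ is small and belongs to this sequence. Put $T_-=[-R,s]$, $T_+=(s,R]$ and $T=T_-\cup T_+$.

Consider the cells $A_i=(ir,(i+1)r]$, and let
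$$A_i'=\bigcup_{|l-i|\le1}A_l,\qquad A_i''=\bigcup_{|l-i|\le2}A_l .$$
Let $\mathcal H$ be the set of pairs $(i,j)$ such that $A_i\times A_j$ meets $\Omega_r$. Then
$$\sum_{(i,j)\in\mathcal H}\sigma(A_i\times A_j)\ge c,\qquad\sigma(A_i'\times A_j')>cr\quad\text{for }(i,j)\in\mathcal H. \tag{2.7}$$
Since $m$ is absolutely continuous, we can fix $\varepsilon>0$ such that every set of Lebesgue measure at most $3\varepsilon$ has $m$-measure at most $c/4$. Put $L=5m(\mathbb R)/\varepsilon$. At most $\varepsilon/r$ indices satisfy $m(A_i'')>Lr$.

*Step 2: a determinant formula.* Let $h>0$ be much smaller than $r$, and consider the points $t_k=kh$ in $T$. Let $v_k=\zeta_k^2/(\lambda h)^2$, where the $\zeta_k$ are i.i.d. standard normal variables independent of $B$. Then $\mathbb E\exp(-x^2/(2v_k))=e^{-\lambda h|x|}$.

Let $V=\operatorname{diag}(v_k)$, and let $\Gamma$ be the covariance matrix of $(B(t_k))_k$. Let $\Gamma^\circ$ be obtained from $\Gamma$ by setting to $0$ the covariances between $T_-$ and $T_+$. With $\Sigma_\pm=h\sum_{t_k\in T_\pm}|B(t_k)|$, Gaussian integration gives
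$$\mathbb Ee^{-\lambda(\Sigma_-+\Sigma_+)}=\mathbb E\det(\mathrm{Id}+V^{-1}\Gamma)^{-1/2},\qquad
\mathbb Ee^{-\lambda\Sigma_-}\,\mathbb Ee^{-\lambda\Sigma_+}=\mathbb E\det(\mathrm{Id}+V^{-1}\Gamma^\circ)^{-1/2}. \tag{2.8}$$
Write
$$\Gamma+V=\begin{pmatrix}\Gamma_-&E\\E^\top&\Gamma_+\end{pmatrix},\qquad H=\Gamma_-^{-1/2}E\,\Gamma_+^{-1/2}.$$
By Schur's formula,
$$\frac{\det(\mathrm{Id}+V^{-1}\Gamma)}{\det(\mathrm{Id}+V^{-1}\Gamma^\circ)}=\det(\mathrm{Id}-HH^\top)\le\exp(-\|H\|_{HS}^2). \tag{2.9}$$

*Step 3: a lower bound for $\|H\|_{HS}$.* Call a cell *marked* if it contains a point $t_k$ with $v_k\le r$. For each marked cell $A_i$, choose one such index $k(i)$. Let $\mathcal G$ be the event that at most $\varepsilon/r$ of the cells contained in $T$ are unmarked. In this step we fix a value of $V$ for which $\mathcal G$ holds.

Among the cells $A_i$ that meet $I\cup J$, *retain* those for which $m(A_i'')\le Lr$ and both $A_{i-2}$ and $A_{i+2}$ are marked. The others have total length at most $3\varepsilon$. Both marginals of $\sigma$ are at most $m$. So the pairs of $\mathcal H$ with two retained indices contribute at least $c/2$ to the sum in (2.7).

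The matrix $\Gamma+V$ is the covariance of the variables $O_k=B(t_k)+\sqrt{v_k}\,\zeta'_k$, where the $\zeta'_k$ are new independent standard normal variables. For a retained index $i$, put
$$\Delta_i=O_{k(i+2)}-O_{k(i-2)},\qquad\tilde A_i=(t_{k(i-2)},t_{k(i+2)}],$$
so that $A_i'\subset\tilde A_i\subset A_i''$. Each point lies in at most five of the $A_i''$. By (2.3), for all real $x_i$,
$$\operatorname{Var}\Big(\sum_ix_i\Delta_i\Big)\le\int\Big(\sum_ix_i\mathbf 1_{\tilde A_i}\Big)^2dm+4r\sum_ix_i^2\le(5L+4)\,r\sum_ix_i^2. \tag{2.10}$$

Let $P_-$ be the matrix that maps $(O_k)_{t_k\in T_-}$ to the $\Delta_i$ for which $A_i$ meets $I$. Define $P_+$ in the same way with $T_+$ and $J$. The entries of $P_-EP_+^\top$ are $\operatorname{Cov}(\Delta_i,\Delta_j)=-\sigma(\tilde A_i\times\tilde A_j)$. By (2.7),
$$\|P_-EP_+^\top\|_{HS}^2\ge cr\cdot c/2 .$$
On the other hand,
$$P_-EP_+^\top=(P_-\Gamma_-^{1/2})\,H\,(P_+\Gamma_+^{1/2})^\top,$$
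and by (2.10) the squared operator norms of the two outer factors are at most $(5L+4)r$. Therefore, on $\mathcal G$,
$$\tfrac12\|H\|_{HS}^2\ge\frac{c_1}r,\qquad\text{where }c_1=\frac{c^2}{4(5L+4)^2}. \tag{2.11}$$

*Step 4: conclusion.* Take $\lambda=(M/r)^{3/2}$, with a constant $M$ to be chosen. For small $h$, we have $\mathbb P(v_k\le r)\ge\lambda h\sqrt r/2$, and every cell in $T$ contains at least $r/(2h)$ points $t_k$. The cells are thus unmarked independently, each with probability at most $\exp(-M^{3/2}/4)$. There are at most $2R/r$ of them, so
$$\mathbb P(\mathcal G^c)\le2^{2R/r}\exp\big(-\varepsilon M^{3/2}/(4r)\big).$$
Combine (2.8), (2.9) and (2.11), using $\det(\mathrm{Id}+V^{-1}\Gamma^\circ)\ge1$. Then let $h\to0$. Since $B$ is continuous in quadratic mean, $\Sigma_\pm\to\|B\mathbf 1_{T_\pm}\|$ in mean, and we obtain
$$e^{-\Psi_\lambda(B\mathbf 1_T)}\ge e^{c_1/r}\Big(e^{-\Psi_\lambda(B\mathbf 1_{T_-})-\Psi_\lambda(B\mathbf 1_{T_+})}-2^{2R/r}e^{-\varepsilon M^{3/2}/(4r)}\Big).$$
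By Lemma 2.3(iv), the first term in parentheses is at least $e^{-c_2M/r}$ for small $r$, where $c_2=1+a\int q^{1/3}$. Fix $M$ so large that $\varepsilon M^{3/2}/4>c_2M+2R\log2$. For small $r$, the second term is then at most half of the first. Since $1/r=\lambda^{2/3}/M$,
$$\Psi_\lambda(B\mathbf 1_T)\le\Psi_\lambda(B\mathbf 1_{T_-})+\Psi_\lambda(B\mathbf 1_{T_+})-\frac{c_1}M\lambda^{2/3}+\log2$$
along a sequence $\lambda\to\infty$. Add the two half-lines outside $T$ by (G3), and apply Lemma 2.3(iv) to the four intervals. We get
$$\underline\Psi(B)\le a\int_{\mathbb R}q^{1/3}-\frac{c_1}M .$$
By Lemma 2.1, $\ell<\sqrt2\,\Lambda(f)$. ∎

## 3 Extension to absolutely regular sequences

The sequence $(X_i,Y_i)_{i\in\mathbb Z}$ is now strictly stationary, still with $F=G$. We assume that
$$\mu\text{ has a density},\quad\beta(k)=O(k^{-b}),\quad\mathbb E|X_0|^p<\infty,\quad\text{for some }b>1,\ p>\frac{2b}{b-1}. \tag{3.1}$$
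Absolute regularity is more restrictive than the $\alpha$-dependence used in [1].

For $x\in\mathbb R$, let
$$N_X(x)=\#\{k\in\mathbb Z:X_k=x\},\qquad N_Y(x)=\#\{k\in\mathbb Z:Y_k=x\}.$$
Since $\mu$ has no atoms, a tie between two given observations at lag $k\neq0$ has probability at most $\beta(|k|)$. So $N_X$ and $N_Y$, evaluated at $X_0$ or at $Y_0$, are integrable. At each observed value, define $\chi=(N_X-N_Y)^2/(N_X+N_Y)$.

### 3.1 Chung-type law of the iterated logarithm

**Proposition 3.1.** *Assume (3.1). Then the measure*
$$\rho(A)=\mathbb E\big[\chi(X_0)\mathbf 1_{X_0\in A}+\chi(Y_0)\mathbf 1_{Y_0\in A}\big] \tag{3.2}$$
*has a density $q$. The variable $\ell$ is almost surely constant, $\ell\le\Lambda(q)<\infty$, and $\ell>0$ if and only if $\rho\ne0$. If moreover $P^*_{X_0,X_k}$, $P^*_{Y_0,Y_k}$ and $P^*_{X_0,Y_k}$ are thin for all $k\in\mathbb Z$, then $\ell=\Lambda(q)$.*

**Remark 3.1.** Suppose that any two distinct variables among the $X_i,Y_j$ have a joint density, and let $f$ be the density of $\mu$. Then $\chi=1$ and $\ell=\sqrt2\,\Lambda(f)$. In this case neither the pairing nor the serial dependence affects $\ell$, although both enter the limit set of the LIL in [1].

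**Proof of Proposition 3.1.** We have $|\gamma_k|(A\times\mathbb R)\le\min(8\beta(|k|),4\mu(A))$. Summing over $k$ gives $m(A)\le C\mu(A)^{1-1/b}$. Thus $m$ is absolutely continuous, and (2.2) holds because $p(1-1/b)>2$.

We next check that (3.2) is the diagonal part of $\gamma$. Let $g=\mathbf 1_A(N_X-N_Y)/(N_X+N_Y)$. By the definition of the $\gamma_k$,
$$\gamma(\{(x,x):x\in A\})=\mathbb E\big[(g\,(N_X+N_Y))(X_0)\big]-\mathbb E\big[(g\,(N_X+N_Y))(Y_0)\big]. \tag{3.3}$$
The random function $g$ is bounded, and is unchanged when the sequence is shifted. By stationarity,
$$\mathbb E[(gN_Y)(X_0)]=\sum_k\mathbb E[g(Y_k)\mathbf 1_{X_0=Y_k}]=\sum_k\mathbb E[g(Y_0)\mathbf 1_{X_{-k}=Y_0}]=\mathbb E[(gN_X)(Y_0)].$$
Subtracting $2\mathbb E[(gN_Y)(X_0)]-2\mathbb E[(gN_X)(Y_0)]=0$ from the right side of (3.3) gives (3.2). In particular $\rho\le m$, so $\rho$ has a density.

Lemmas 2.1 and 2.3(iv) now show that $\ell$ is constant and that $\ell\le\Lambda(q)<\infty$. If $\rho\ne0$, choose $I$ with $\int_Iq^{1/3}>0$. By Lemma 2.3(iii), for some $N$,
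$$\liminf_{\lambda\to\infty}\lambda^{-2/3}\sum_{i=1}^N\Psi_\lambda(B\mathbf 1_{I_i})>0.$$
Each term of the sum is at most $\Psi_\lambda(B)$. Hence $\underline\Psi(B)>0$ and $\ell>0$.

Under the thinness assumption, (2.6) gives $\|M_N(\gamma_k^*)\|_{\rm tr}\to0$ for every $k$. These norms are at most $8\beta(|k|)$, so $\|M_N(\gamma^*)\|_{\rm tr}\to0$ by dominated convergence. The sufficiency part of the proof of Proposition 2.2 then yields $\ell\ge\Lambda(q)$. ∎

### 3.2 The degenerate case

**Proposition 3.2.** *Assume (3.1). The following statements are equivalent.*

*(a) $\ell=0$ almost surely.*

*(b) Almost surely, there is a permutation $\varpi$ of $\mathbb Z$ such that $Y_i=X_{\varpi(i)}$ for all $i$.*

*(c) $\sup_n n\,\mathbb EW_1(F_n,G_n)<\infty$.*

*(d) $\sqrt n\,W_1(F_n,G_n)\to0$ in probability.*

**Remark 3.2.** The simplest nontrivial example is $Y_i=X_{i+1}$. The proposition exhibits a gap: a distance that is $o(n^{-1/2})$ in probability is automatically $O(1/n)$ in mean.

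Mixing cannot be replaced by ergodicity. Let $U$ be uniform on $[0,1]$ and let $\alpha$ be the golden ratio. Let $X_i$ and $Y_i$ be the fractional parts of $U+i\alpha$ and $U+\frac12+i\alpha$. The two sequences have no common value. Yet both have discrepancy $O(n^{-1}\log n)$, so (a) and (d) hold.

**Proof of Proposition 3.2.** Assume (a). By Proposition 3.1, $\rho=0$, so $\chi(X_0)=\chi(Y_0)=0$ almost surely. By stationarity, almost surely $N_X(x)=N_Y(x)$ for all $x$. This is (b).

Assume (b). A value that occurs only at indices in $\{1,\dots,n\}$ occurs equally often in the two samples, and these occurrences can be matched at no cost. Match the remaining observations arbitrarily. Let $E_i$ be the event that $X_i$ belongs to $\{X_k,Y_k:k\le0\text{ or }k>n\}$, and let $E_i'$ be the same event for $Y_i$. Then
$$nW_1(F_n,G_n)\le\sum_{i=1}^n\big(|X_i|\mathbf 1_{E_i}+|Y_i|\mathbf 1_{E_i'}\big).$$
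A variable with law $\mu$ almost surely avoids an independent countable set. By the definition of $\beta$, both $\mathbb P(E_i)$ and $\mathbb P(E_i')$ are therefore at most $\beta(i)+\beta(n+1-i)$. Hölder's inequality gives
$$n\,\mathbb EW_1(F_n,G_n)\le4\,(\mathbb E|X_0|^p)^{1/p}\sum_{k\ge1}\beta(k)^{1-1/p}.$$
The series converges because $b(1-1/p)>1$, which proves (c).

Clearly (c) implies (d). Finally, (2.5) shows that $\sqrt n\,W_1(F_n,G_n)$ converges in distribution to $\|B\|$. So (d) forces $B=0$, and (a) follows from Lemma 2.1. ∎
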